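# The Cumulative Matroid Bound for the Delivery Man Problem: Local Maxima and Worst-Case Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fischetti, Laporte and Martello bound the *Delivery Man Problem* (DMP) on $n$ vertices through a Lagrangean relaxation with exponentially many multipliers. They search only over the vertex multipliers, and set all others by an $O(n^2)$ dual ascent heuristic. For fixed vertex multipliers the heuristic can be suboptimal, and its value is not concave in them. We prove that nevertheless, for arbitrary costs, every local maximum of this value is global and equals the optimum of the full Lagrangean dual. We then determine the worst-case ratio between the DMP optimum and this bound. It is unbounded for asymmetric costs satisfying the triangle inequality, $\Theta(\log n)$ for symmetric costs satisfying it, and $\Theta(\log n/\log\log n)$ in the Euclidean plane.

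**Keywords:** Delivery Man Problem, Cumulative Matroids, Dual Ascent, Arborescences, Worst-Case Analysis.

---

Let $G$ be a complete directed graph with a depot $1$, a set $U=\{2,\dots,n\}$ of customers, and positive arc costs $c_{ij}$. The ***Delivery Man Problem*** (DMP), or minimum latency problem, asks for a Hamiltonian circuit minimizing the sum of the arrival times, the return to the depot included. The successive arcs of the circuit are thus counted $n,n-1,\dots,1$ times. We denote the optimum by $z^*$.

Fischetti, Laporte and Martello (1991) relax the DMP to a cumulative matroid problem by dualizing flow equations, with multipliers $\alpha$, and an exponential family of cut constraints, with multipliers $\beta$. Let $z_L$ be the optimum of this Lagrangean dual. They approach it heuristically: given $\alpha$, one pass of dual ascent selects $\beta$ and returns a bound $\delta(\alpha)\le z_L$. We ask how much is lost by the heuristic, and how much by the relaxation itself. To our knowledge, neither question has been studied.

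The first answer is that nothing is lost once $\alpha$ is locally optimal. For the Traveling Salesman Problem, Held and Karp (1970) showed that vertex multipliers and a tree computation attain the subtour bound. There, every vertex requires the same connectivity, the subproblem is solved exactly, and the function to be maximized is concave. All three properties fail here. The closest result we know with unequal connectivities is that of Dezfuli, Friggstad, Post and Swamy (2021), who extend the arborescence algorithm of Edmonds (1967) to prize-collecting walks. They prove that their dual value is at most the optimum of a cut relaxation, but not that it attains it.

As for the second question, constant ratios are known in symmetric metrics for relaxations with time-indexed variables (Chakrabarty and Swamy, 2011; Post and Swamy, 2015). Recent exact algorithms likewise index the arcs by position (Soulignac, 2027). The relaxation studied here has only one variable per arc. We determine the order of its worst-case ratio for the three types of costs tested by Fischetti, Laporte and Martello.

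Section 1 sets out the relaxation and the ascent, and Section 2 gives a formula for $\delta$. The theorem on local maxima is proved in Section 3. Worst-case ratios are derived in Section 4, with the planar upper bound deferred to the Appendix. Section 5 concludes.

## 1. The Relaxation and the Ascent

For an arc vector $x$, let $x^-(S)$ and $x^+(S)$ be its sums over the arcs entering and leaving $S$. For a vertex vector $e$, let $e(T)=\sum_{k\in T}e_k$.

### 1.1 The Lagrangean Dual

Let $\Pi\subset\mathbb R^U$ be the convex hull of the permutations of $(n,\dots,2)$. Consider the linear program

$$\text{(R)}\qquad\text{minimize}\quad\sum c_{ij}x_{ij}$$

subject to

$$x\ge0,\qquad x^-(1)=1,\qquad x^-(k)=y_k\quad(k\in U),\qquad y\in\Pi,\tag{1}$$

$$x^-(k)-x^+(k)=1\qquad(k\in U),\tag{2}$$

$$x^-(S)\ge y_k\qquad(k\in S\subseteq U,\ |S|\ge2).\tag{3}$$

The cumulative matroid subproblem selects one arc entering each vertex. It gives the value $1$ to the arc entering the depot, and the values $n,\dots,2$, in any order, to the others. Constraints (1) describe the convex hull of these solutions, so the optimum of (R) is $z_L$.

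Attach multipliers $\alpha_k$ to (2) and $\beta^S_k\ge0$ to (3). Put $\alpha_1=0$, $c^\alpha_{ij}=c_{ij}+\alpha_i-\alpha_j$ and $u^S=\sum_{k\in S}\beta^S_k$. The least Lagrangean cost of an arc entering $j\in U$ is

$$e_j=\min_i\Big(c^\alpha_{ij}-\sum_{S:\ (i,j)\text{ enters }S}u^S\Big)+\sum_{S\ni j}\beta^S_j,$$

and the resulting bound is

$$\Phi(\alpha,e)=\sum_{k\in U}\alpha_k+\min_{i\in U}(c_{i1}+\alpha_i)+\min_{y\in\Pi}\,y\cdot e.\tag{4}$$

It is convenient to treat the first term of $e_j$ as a further multiplier $u^{\{j\}}=\beta^{\{j\}}_j$, unrestricted in sign. From now on, sums over $S$ include the singletons. The *load* of an arc is the sum of $u^S$ over the sets it enters. Define the polyhedron $D$ of all points $p=(\alpha,\beta)$ such that

$$\beta^S_k\ge0\quad(|S|\ge2),\qquad \text{load of }(i,j)\le c^\alpha_{ij}\quad(j\in U).\tag{5}$$

An arc is *tight* if its load equals $c^\alpha_{ij}$. With each $p\in D$ we associate the vector $e$ given by $e_k=\sum_S\beta^S_k$, and write $\Phi(p)=\Phi(\alpha,e)$. Since $\Phi$ increases with $e$, we have $z_L=\max_D\Phi$. The arcs entering the depot are accounted for in (4), and are ignored until Section 4.

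### 1.2 Dual Ascent

In this notation, the procedures DUAL_ASCENT and BETA of Fischetti, Laporte and Martello act as follows.

**procedure** ASCENT($\alpha$):

1. Set $\beta^{\{k\}}_k:=\min_i c^\alpha_{ik}$ for each $k\in U$, and set all other $\beta^S_k$ to zero.
2. **While** some customer cannot be reached from the depot along tight arcs:
   - choose a strong component $S\subseteq U$ of the tight arcs that no tight arc enters;
   - let $u^S$ be the least slack of an arc entering $S$;
   - set $\beta^S_k:=\max\{0,t-e_k\}$ for $k\in S$, with $t$ chosen so that these values sum to $u^S$, and update $e$.
3. **Return** $\delta(\alpha):=\Phi(\alpha,e)$.

Tight arcs stay tight. Hence the singletons and the chosen sets form a *laminar* family: any two members are nested or disjoint.

**Example.** Let $n=4$, $c_{12}=c_{42}=5$, $c_{23}=3$, $c_{34}=c_{41}=1$, and let all other costs be $10$. Take $(\alpha_2,\alpha_3,\alpha_4)=(0,0,s)$. For $0\le s\le1$, no set is chosen, $e=(5,3,1-s)$ and $\delta=24-2s$. For $-1\le s<0$, the set $U$ is chosen, $e=(5+s,3,1-2s)$ and $\delta=24-4s$.

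The values at $s=-1,0,1$ are $28,24,22$, so $\delta$ is not concave. The best bound over $\beta$ is concave in $\alpha$, and is therefore at least $25$ at $s=0$. The ascent is suboptimal there. □

## 2. Branchings and the Value of the Ascent

Consider a digraph on $\{1\}\cup U$ with real costs, in which no arc enters $1$ and parallel arcs are allowed. For $T\subseteq U$, a *$T$-branching* is an acyclic arc set consisting of one arc entering each vertex of $U\setminus T$. The next lemma is the classical optimality argument for arborescences (Edmonds, 1967; Fulkerson, 1974), applied with several roots.

**Lemma 1.** Let $u$ assign weights to a laminar family on $U$ containing the singletons, with $u^S\ge0$ for $|S|\ge2$, so that no load exceeds the cost of its arc. Suppose that, using tight arcs only, every vertex is reachable from $1$ and every member of the family induces a strongly connected subgraph. Then the least cost of a $T$-branching is $\sum_{S\cap T=\emptyset}u^S$.

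**Proof.** A $T$-branching enters every set disjoint from $T$. It enters $\{k\}$ exactly once if $k\notin T$, and never if $k\in T$. Its cost is therefore at least the stated sum.

Conversely, grow a branching from the reached set $W=\{1\}\cup T$. If some member of the family is partly but not wholly reached, take a minimal such member $S$ and add a tight arc from $S\cap W$ to $S\setminus W$. Otherwise add any tight arc leaving $W$. By laminarity and minimality, no added arc enters a member that already meets $W$. Thus the members meeting $T$ are never entered, and the others are entered once. □

Let $b_\alpha(T)$ be the least cost of a $T$-branching under $c^\alpha$, and put $f_\alpha(T)=b_\alpha(\emptyset)-b_\alpha(T)$. For any weights as in Lemma 1, and in particular for those of ASCENT,

$$f_\alpha(T)=\sum_{S\cap T\ne\emptyset}u^S.\tag{6}$$

Related functions occur in cost sharing for arborescences (Dutta and Mishra, 2012). The level-set argument below is the one that characterizes lexicographically optimal bases (Fujishige, 1980).

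**Theorem 1.** For every $\alpha$,

$$\delta(\alpha)=\max\{\Phi(\alpha,e):\ e(T)\le f_\alpha(T)\text{ for all }T\subseteq U\}.$$

In particular, $\delta(\alpha)$ does not depend on the choices made in ASCENT.

**Proof.** By (6), the vector $e^*$ produced by ASCENT satisfies the constraints.

Just after a set $S$ is processed, every $k$ with $\beta^S_k>0$ minimizes $e$ over $S$. A later step either leaves $S$ alone or applies one nondecreasing map to all its entries, so this property persists. Hence, if $S$ meets a set $T=\{k:e^*_k\le\theta\}$, the whole of $u^S$ is assigned within $T$. By (6), $e^*(T)=f_\alpha(T)$ for all such $T$.

Let $\bar y$ be the average of the permutations of $(n,\dots,2)$ minimizing $y\cdot e^*$. Its entries are positive, and $\bar y_k$ is a decreasing function of $e^*_k$. It is therefore a nonnegative combination of the incidence vectors of these sets $T$. Every feasible $e$ then satisfies

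$$\min_{y\in\Pi}y\cdot e\le\bar y\cdot e\le\bar y\cdot e^*=\min_{y\in\Pi}y\cdot e^*.\qquad□$$

## 3. Local Maxima

### 3.1 Certificates

In this subsection, $D$ and $f_\alpha$ refer to any digraph as in Section 2 that has an arc from $1$ to every other vertex.

For $x\ge0$, let $\rho_k=\min\{x^-(S):k\in S\subseteq U\}$. The *excess* of a set $S$ is $x^-(S)-x^+(S)$; it is the sum of the excesses of its vertices. We call $x$ a *certificate* of $(\alpha,\beta)\in D$ if:

- every vertex of $U$ has positive excess;
- every arc in the support of $x$ is tight;
- $x^-(S)=\rho_k$ whenever $|S|\ge2$ and $\beta^S_k>0$.

The proof of the next lemma first makes the sets laminar and then strongly connected, as Traub and Vygen (2022) do for the asymmetric Traveling Salesman Problem. Positive excess is what permits this when the connectivities differ.

**Lemma 2.** If $(\alpha,\beta)\in D$ has a certificate, then $e(T)\le f_\alpha(T)$ for all $T\subseteq U$.

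**Proof.** Fix $\alpha$, $e$ and the certificate $x$. The vectors $\beta$ compatible with them form a polyhedron. It is bounded, because the load of an arc $(1,j)$ is $e_j+\sum_{S\ni j}\sum_{k\in S\setminus\{j\}}\beta^S_k$. Choose $\beta$ in it to maximize $\sum_S|S|^2u^S$.

*The sets of positive weight form a laminar family.* Suppose $\beta^S_k>0$ and $\beta^{S'}_{k'}>0$, where $S$ and $S'$ intersect and are not nested. Counting arcs gives

$$x^-(S)+x^-(S')-x^-(S\setminus S')-x^-(S'\setminus S)\ \ge\ x^-(S\cap S')-x^+(S\cap S')>0.$$

Since $x^-(S)+x^-(S')=\rho_k+\rho_{k'}$, we cannot have both $k\notin S'$ and $k'\notin S$. Assume $k\in S\cap S'$. Then

$$\rho_k+\rho_{k'}\le x^-(S\cap S')+x^-(S\cup S')\le x^-(S)+x^-(S').$$

Equality holds throughout, so no support arc joins $S\setminus S'$ and $S'\setminus S$. Transfer a small amount from $\beta^S_k$ to $\beta^{S\cap S'}_k$, and the same amount from $\beta^{S'}_{k'}$ to $\beta^{S\cup S'}_{k'}$. No load increases, $e$ is unchanged, and $x$ remains a certificate. But $\sum_S|S|^2u^S$ increases, a contradiction.

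*Each set can be shrunk to a strongly connected core.* Let $H$ be the support of $x$, and let $\beta^S_k>0$ with $|S|\ge2$. Let $K$ be the strong component of $k$ in $H[S]$. Let $W$ consist of the vertices of $S\setminus K$ that can reach $k$ in $H[S]$. Every arc of $H$ entering $W$ or $W\cup K$ comes from outside $S$. Hence

$$\rho_k\le x^-(K)\le x^-(S)-x^-(W)+x^+(W).$$

As $x^-(S)=\rho_k$ and nonempty sets have positive excess, $W$ is empty and $x^-(K)=x^-(S)$. The arcs of $H$ entering $K$ are therefore exactly those entering $S$. There is at least one such arc, so $K=K(S)$ is the same for all $k$ with $\beta^S_k>0$.

Put $K(\{k\})=\{k\}$. Strong components of the members of a laminar family again form a laminar family. Moving each weight $u^S$ to $K(S)$ leaves all arcs of $H$ tight. By positive excess, every vertex is reachable from $1$ in $H$. Lemma 1, applied to $H$, gives

$$b_\alpha(T)\le\sum_{S:\ K(S)\cap T=\emptyset}u^S\le e(U\setminus T).$$

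The first paragraph of the proof of Lemma 1 also gives $b_\alpha(\emptyset)\ge\sum_Su^S=e(U)$. Subtracting completes the proof. □

Call a function $\Psi(\alpha,e)$ *admissible* if it is the minimum of finitely many affine functions, each with a positive coefficient on every $\alpha_k$, $k\in U$. By (4), $\Phi$ is admissible.

**Lemma 3.** Let $\Psi$ be admissible.

(a) Every maximizer of $\Psi$ over $D$ has a certificate with $x^-(k)=\rho_k$ for all $k\in U$.

(b) If $p\in D$ has a certificate but does not maximize $\Psi$, there is a point $p'\in D$ with $\Psi(p')>\Psi(p)$ such that every point of the segment $[p,p']$ has a certificate.

**Proof.** Call a linear function on $D$ *proper* if it has the form

$$g\cdot\alpha+y\cdot e+\sum_ks_k\beta^{\{k\}}_k,\qquad g>0,\quad s\ge0.$$

The linear programming dual of its maximization has the constraints $x\ge0$ and

$$x^-(k)-x^+(k)=g_k,\qquad x^-(k)=y_k+s_k,\qquad x^-(S)\ge y_k\quad(k\in S).$$

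By complementary slackness, an optimal $x$ certifies every maximizer. If $s=0$, it also satisfies $x^-(k)=\rho_k$. Conversely, a point with certificate $x$ maximizes the proper function given by $g_k=x^-(k)-x^+(k)$, $y_k=\rho_k$ and $s_k=x^-(k)-\rho_k$.

Again by duality, the maximizers over $D$ of a minimum of finitely many affine functions all maximize one convex combination of these functions. For $\Psi$, that combination is, up to a constant, proper with $s=0$. This proves (a).

For (b), let $\ell$ be a proper function maximized by $p$, and consider the planar polyhedron

$$Z=\{(\ell(q)-\ell(p),\,\tau):\ q\in D,\ \tau\le\Psi(q)-\Psi(p)\}.$$

It contains the origin and a point with $\tau>0$, and all its points $(\lambda,\tau)$ have $\lambda\le0$. The cone generated by $Z$ is polyhedral. Hence $-\lambda/\tau$ attains a minimum $t\ge0$ over the points of $Z$ with $\tau>0$. Let $p'\in D$ give rise to a minimizing point, so that $\Psi(p')>\Psi(p)$.

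We have $\lambda+t\tau\le0$ on $Z$, so both $p$ and $p'$ maximize the concave function $\ell+t\Psi$. The whole segment therefore maximizes it. As in (a), the segment maximizes a proper function, and so has a certificate. □

### 3.2 The Main Theorem

Lemma 3 improves certified points, but ASCENT does not supply a certificate. At a local maximum we construct one, opening the laminar family from the top down.

**Theorem 2.** For arbitrary costs, the following are equivalent:

(i) $\alpha$ is a local maximum of $\delta$;

(ii) $\delta(\alpha)=z_L$;

(iii) $\alpha$ is part of an optimal solution of the Lagrangean dual.

In particular, $\max_\alpha\delta(\alpha)=z_L$.

**Proof.** Clearly (ii) implies (i) and (iii). Lemma 3(a), Lemma 2 and Theorem 1 show that (iii) implies (ii). Now assume (i), and let $\beta$, $u$, $e$ and the laminar family $\mathcal L$ be produced by ASCENT($\alpha$).

Consider a partition of $U$ into members of $\mathcal L$, called *blocks*. A member of $\mathcal L$ is *inner* if it is properly contained in a block. All other members are unions of blocks. Split $e=e^{\rm in}+e^{\rm out}$ according to these two kinds of sets.

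Contract each block to a vertex, deleting the arcs inside it. Give each remaining arc its cost $c^\alpha$, less its load from the inner sets. Bars will refer to this contracted digraph. Setting $\bar\beta^S_B=\sum_{k\in B}\beta^S_k$ for the sets that are not inner defines a point $\bar p=(0,\bar\beta)\in\bar D$, at which each remaining arc has the same slack as before.

In each block $B$, choose a vertex $h(B)$, with $\beta^B_{h(B)}>0$ if $|B|\ge2$. Let $q\in\bar D$ have vertex multipliers $\gamma$ and associated vector $\bar e$. Define $\alpha'$ by adding $\gamma_B$ to $\alpha$ throughout each block $B$. Define $e'$ by adding $\bar e_B-e^{\rm out}(B)$ to each entry $e_{h(B)}$. Then

$$\Psi(q):=\Phi(\alpha',e')$$

is admissible on $\bar D$, and $\Psi(\bar p)=\delta(\alpha)$.

*Step 1: if $q$ has a certificate and is close enough to $\bar p$, then $\delta(\alpha')\ge\Psi(q)$.*

Run Steps 1 and 2 of ASCENT($\gamma$) on the contracted digraph. A block $B$ receives as its weight the least cost of an arc entering it. If $|B|\ge2$, this is at least $u^B>0$ at $\gamma=0$, and so is positive for small $\gamma$.

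Inside a block, $c^{\alpha'}=c^\alpha$. Thus the blocks and the inner sets remain strongly connected by tight arcs. The weights of this run, together with the inner weights, therefore satisfy the hypotheses of Lemma 1 for $c^{\alpha'}$ in the original digraph. If $\bar T$ is the set of blocks meeting $T$, then (6) gives

$$f_{\alpha'}(T)=\sum_{S\text{ inner},\ S\cap T\ne\emptyset}u^S+\bar f_\gamma(\bar T).$$

The first term is at least $e^{\rm in}(T)$, and the second is at least $\bar e(\bar T)$ by Lemma 2. The vector $e'-e^{\rm in}$ sums to $\bar e_B$ on each block $B$. By the choice of $h(B)$, it is nonnegative on blocks with $|B|\ge2$ when $q$ is close to $\bar p$. Hence

$$e'(T)\le e^{\rm in}(T)+\bar e(\bar T)\le f_{\alpha'}(T),$$

and Theorem 1 applies.

*Step 2: if $\bar p$ has a certificate, it maximizes $\Psi$.*

Otherwise, Lemma 3(b) and the concavity of $\Psi$ give certified points $q$ arbitrarily close to $\bar p$ with $\Psi(q)>\delta(\alpha)$. By Step 1, this contradicts (i).

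*Step 3: induction on the partition.*

Start with the maximal members of $\mathcal L$ as blocks. No set of two or more blocks has positive weight. A certificate of $\bar p$ is then obtained by sending one unit from the depot to each block along tight arcs.

Suppose that $\bar p$ has a certificate for the current partition, and that a block $B$ has $|B|\ge2$. By Step 2 and Lemma 3(a), we may choose the certificate $x$ so that $x^-(B)=\rho_B$. Replace $B$ by its *children*, the maximal members of $\mathcal L$ properly contained in it.

The tight arcs between the children form a strongly connected digraph. We can therefore add flow on them so that the positive excess of $B$ is shared equally among the children. Add also a circulation that is very large on each of these arcs. No minimum cut now separates two children, and all cuts that do not separate them keep their values. Each child thus has connectivity $\rho_B=x^-(B)$, and the other blocks keep their connectivities.

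The third condition for a certificate consequently holds for the set $B$, and continues to hold for all sets to which it applied before. So $\bar p$ has a certificate for the finer partition.

Eventually all blocks are singletons. Step 2 then says that $(\alpha,\beta)$ maximizes $\Phi$ over $D$, which is (ii). □

## 4. Worst-Case Ratios

By Theorem 2, the following result describes both the relaxation (R) and the best bound that ASCENT can return.

**Theorem 3.** The supremum of $z^*/z_L$ over instances with $n$ vertices is:

(a) infinite for asymmetric costs satisfying the triangle inequality, already for $n=14$;

(b) $\Theta(\log n)$, and at most $8\log_2n$, for symmetric costs satisfying the triangle inequality;

(c) $\Theta(\log n/\log\log n)$ for Euclidean distances in the plane.

Our examples use zero costs. Since $z^*$ and $z_L$ are continuous in $c$, these can be removed by adding a small constant to all costs or, in the plane, by separating coincident points.

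### 4.1 Directed Graphs

Let $U=\{a\}\cup B\cup C$, with $|B|=9$ and $|C|=3$. Put $x_{1a}=14$. Put one unit on every arc leaving $a$, every arc inside $B$ and every arc inside $C$.

Then $y$ equals $14$ at $a$, $9$ on $B$ and $3$ on $C$. These are the averages of $\{14\}$, $\{5,\dots,13\}$ and $\{2,3,4\}$, so $y\in\Pi$. Constraints (1) and (2) hold. A set containing $a$ receives at least $14$ units. A set avoiding $a$ receives at least $s(10-s)\ge9$ units if it has $s\ge1$ vertices of $B$, and at least $s(4-s)\ge3$ units if it has $s\ge1$ vertices of $C$. So (3) holds.

Let $c_{ij}=0$ if $j$ is reachable from $i$ in the support of $x$, and $c_{ij}=1$ otherwise. These costs satisfy the triangle inequality, and $z_L=0$. Every circuit must leave $B$, so $z^*\ge1$. This proves (a). □

### 4.2 Undirected Graphs: Upper Bounds

Let $(x,y)$ be a rational optimal solution of (R), and let $T_\theta=\{1\}\cup\{k:y_k\ge\theta\}$. Let $\sigma(T)$ be the length of a shortest tree containing $T$, with additional points of the ambient space allowed.

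We concatenate tours as in Blum et al. (1994), summing over connectivity levels as in Goemans and Bertsimas (1993).

**Lemma 4.** For symmetric costs satisfying the triangle inequality,

$$z^*\le8\sum_{i=1}^{\lfloor\log_2n\rfloor}2^i\sigma(T_{2^i})\le16\int_0^\infty\sigma(T_\theta)\,d\theta.$$

**Proof.** Any $j$ entries of $y$ sum to at least $j(j+3)/2$. Hence, for $\theta\ge1$, at most $2\theta-1$ customers have $y_k<\theta$.

Traverse the doubled trees on $T_{2^i}$ by decreasing $i$. The last of them contains every customer. During traversal $i$, all waiting customers have $y_k<2^{i+1}$, so at most $2^{i+2}$ arrivals are pending, the final return included. Shortcutting delays no arrival, which gives the first inequality. The second holds because $\sigma(T_\theta)$ is nonincreasing in $\theta$. □

We also use the following theorem of Bang-Jensen, Frank and Jackson (1995), applied to latency problems by Post and Swamy (2015).

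> Suppose that every non-root vertex of a directed multigraph has in-degree at least its out-degree. Then, for each positive integer $K$, there are $K$ arc-disjoint arborescences from the root, not necessarily spanning, such that each vertex $v$ lies in at least $\min\{K,\lambda_v\}$ of them. Here $\lambda_v$ is the arc-connectivity from the root to $v$.

Apply it to an integral multiple $qx$ of $x$. With $K=q2^i$, constraints (1) and (3) force every arborescence to contain $T_{2^i}$, so $\sigma(T_{2^i})\le z_L/2^i$. Lemma 4 gives the upper bound in (b).

With $K=qn$, double each arborescence and give it weight $1/q$. We obtain:

**(W)** There is a finite family of closed walks from the depot, with rational weights and total weighted length at most $2z_L$, such that the walks through each customer $k$ have total weight at least $y_k$.

The Appendix shows that, in the plane, (W) implies

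$$\int_0^\infty\sigma(T_\theta)\,d\theta=O\!\left(z_L\,\frac{\log n}{\log\log n}\right).\tag{7}$$

With Lemma 4, this gives the upper bound in (c).

### 4.3 Undirected Graphs: Lower Bounds

**Lemma 5.** Let $L\ge2$ be an integer and let $b\ge2$ be even. Suppose a metric space of diameter at most $3$ contains a point $r$ and sets $X_1,\dots,X_L$ avoiding $r$, such that:

- $|X_j|=(2b)^j/2$, and the points of $X_j\cup\{r\}$ are pairwise at least $b^{-j}$ apart;
- some random path from $r$, of length at most $2$, visits each point of each $X_j$ with probability at least $2^{-j}$.

Then for every $n\ge(4b)^L$ the space contains an instance with $z^*/z_L\ge L/384$.

**Proof.** Let $N\ge n/2$ be the largest multiple of $(4b)^L$ not exceeding $n$. Spread the customers $k$ with $N/2^{j+1}<k\le N/2^j$ evenly over $X_j$. Place the depot and all other customers at $r$. Let $y_k=k$, so that $y\in\Pi$.

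The random path defines a random sequence of distinct customers, containing $k$ with probability at least $y_k/n$. Choose a customer uniformly and independently, and put it at the end, removing any earlier occurrence. Each $k$ is now last with probability $1/(n-1)\le y_k/n$. By deleting $k$ with a suitable probability when it is not last, we make its probability of occurrence exactly $y_k/n$.

Let $x$ be $n$ times the expected incidence vector of the resulting path from the depot, and set $x_{k1}=1/(n-1)$ for all $k\in U$. Then (1)–(3) hold, and $z_L\le5n+3\le6n$.

Now consider any circuit, at the arrival after which $m$ customers remain. If $m\le N/2^{j+2}$, at least half the points of $X_j$ have been visited. The arrival time is then at least $|X_j|b^{-j}/2=2^j/4$. The arrivals with $N/2^{j+3}<m\le N/2^{j+2}$ thus contribute at least $N/32$. Summing over $j$ gives $z^*\ge Ln/64$. □

The two spaces we use are modeled on the on-line Steiner tree examples of Imase and Waxman (1991) and of Alon and Azar (1993).

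*General metrics.* Start from an edge $rt$ of length $1$. In each of $L$ rounds, replace every edge by two parallel paths, each made of two edges of half its length. Let $X_j$ consist of the $4^j/2$ vertices created in round $j$. A uniformly random shortest path from $r$ to $t$ visits each of them with probability $2^{-j}$. Lemma 5 applies with $b=2$ and $L=\lfloor\log_8n\rfloor$, which completes (b).

*The plane.* Let $r$ be the origin, $b=4L^2$, $w_j=b^{-j}$, and

$$h_j(s)=\operatorname{dist}(s,\,w_{j-1}\mathbb Z)/L.$$

The random path is the graph of $\sum_{j=1}^L\varepsilon_jh_j$ on $[0,1]$, with independent uniform signs $\varepsilon_j$. Its slope is at most $1$ in absolute value. Hence its length, and the diameter of the union of all these graphs, are below $2$.

Call $s\in w_j\mathbb Z\cap[0,1)$ *good for $j$* if $\operatorname{dist}(s,w_{i-1}\mathbb Z)\ge w_{i-1}/(4L)$ for all $i\le j$. Each $i$ excludes at most a fraction $1/(2L)$ of the candidates, so we can select $b^j/2$ good values. Let $X_j$ consist of the points $\big(s,\sum_{i\le j}\varepsilon_ih_i(s)\big)$, over the selected $s$ and all choices of signs. Since $h_i(s)=0$ for $i>j$, each of these points is visited with probability at least $2^{-j}$.

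For a good $s$ and $i\le j$, we have $h_i(s)\ge w_i$ and $\sum_{i'>i}h_{i'}(s)\le w_i/2$. Two sign sequences that first differ at $i$ therefore give heights at least $w_i\ge w_j$ apart. Distinct abscissas are also at least $w_j$ apart, and $0$ is not good. Lemma 5 applies with the largest $L$ such that $(16L^2)^L\le n$. This gives the lower bound in (c). □

## 5. Conclusion

The dual ascent of Fischetti, Laporte and Martello was proposed as a heuristic. We have shown that it reduces the Lagrangean dual exactly to the maximization of a function of $n-1$ variables, which is nonconcave but has only global local maxima. The worst-case ratio of the resulting bound is unbounded for asymmetric metrics, logarithmic for symmetric metrics, and smaller by a factor of order $\log\log n$ in the plane.

Theorem 2 concerns the function $\delta$. It does not assert that the particular subgradient update of the original algorithm converges. Finding a simple update with a convergence guarantee remains open.

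## Appendix

We prove (7). For a finite planar set $P$ with weights $y\ge0$, put

$$J(P,y)=\int_0^\infty\sigma(\{v\in P:y_v\ge\theta\})\,d\theta,\qquad\text{with }\sigma(\emptyset)=0.$$

All implied constants are absolute. Two known facts are used:

- Any $N$ points of a unit square have $\sigma=O(\sqrt N)$ (Few, 1955).
- A loopless multigraph with $N$ vertices and edge multiplicities at most $\mu$, drawn with $X$ crossings, has $O(\mu N+(\mu N^2X)^{1/3})$ edges (Székely, 1997).

By scaling, the second fact holds for rational edge weights, a crossing being counted as the product of the two weights. We first treat straight lines, following Székely's proof of the Szemerédi–Trotter theorem.

**Lemma 6.** Let $R\ge4$, and let $P$ be a subset of a unit square whose points are pairwise at least $1/R$ apart. Say that a line *meets* $v$ if it passes within $\eta=R^{-2}$ of $v$. Consider finitely many lines with positive rational weights of total $M$. If the lines meeting each $v$ have weight at least $y_v$, then $J(P,y)=O(M)$.

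**Proof.** Repeatedly choose two points of $P$ for which the remaining lines meeting both have the greatest weight, and remove these lines as a *bundle*. Stop when no remaining line meets two points.

If a line meets $u$, $v$ and $w$, the triangle $uvw$ has area at most $\sqrt2\,\eta$. Hence $w$ is within $3/R$ of the line through $u$ and $v$. The points met by one bundle thus lie in a strip of width $6/R$. There are $O(R)$ of them, and they can be connected at cost $O(1)$.

For each integer power $\mu$ of $2$, let *class $\mu$* consist of the bundles with weight in $(\mu/2,\mu]$, and let $M_\mu$ be its total weight. By the greedy choice, the lines of this class meeting any two given points have weight at most $\mu$.

Take any $N$ points of $P$. Their closed discs of radius $\eta$ are disjoint. Along each line of class $\mu$, join consecutive discs by an edge carrying the weight of the line, and then contract the discs. Two distinct lines cross at most once, so the crossings have weight at most $M_\mu^2$. The weighted number of incidences between the class and these points is therefore at most

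$$M_\mu+C\big(\mu N+\mu^{1/3}M_\mu^{2/3}N^{2/3}\big),\tag{A.1}$$

for an absolute constant $C\ge1$.

Fix $\theta\in(0,M]$. Call a bundle *heavy* if its weight exceeds $\theta/(8C)$, and let $H(\theta)$ be the number of heavy bundles. Then $\int_0^MH(\theta)\,d\theta\le8CM$. Let $N=N(\theta)$ count the points with $y_v\ge\theta$ met by no heavy bundle. The integrand of $J$ is $O(H+\sqrt N)$, and it vanishes for $\theta>M$.

Only the classes with $\mu<\theta/(4C)$, and the lines in no bundle, can meet these $N$ points. Summing (A.1) gives

$$\theta N\le M+\tfrac12\theta N+CN^{2/3}\sum_{\mu\le\theta}\mu^{1/3}M_\mu^{2/3}.$$

By Hölder's inequality, the last sum is at most

$$\Big(\sum_{\mu\le\theta}\mu^{1/2}\Big)^{1/3}\Big(\sum_{\mu\le\theta}\mu^{1/4}M_\mu\Big)^{2/3}.$$

Consequently,

$$\sqrt N=O\Big(\sqrt{M/\theta}+\theta^{-5/4}\sum_{\mu\le\theta}\mu^{1/4}M_\mu\Big).$$

Since $\int_\mu^\infty\theta^{-5/4}d\theta=4\mu^{-1/4}$, both terms integrate to $O(M)$ over $(0,M]$. □

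To pass to curves, we use the principle behind the traveling salesman theorem of Jones (1990): a curve of bounded length is nearly straight at most places and scales.

**Lemma 7.** Let $P$ consist of at most $n$ points of a unit square. Consider finitely many polygonal curves of length at most $1$, with positive rational weights of total $M$. If the curves through each $v$ have weight at least $y_v$, then $J(P,y)=O(M\log n/\log\log n)$.

**Proof.** Put $R=\max\{4,\lceil(\log n)^{1/6}\rceil\}$, $\eta=R^{-2}$, $s_i=R^{-i}$ and $I=\lceil\log_Rn\rceil$.

Form $P_i$ by scanning $P$ in nonincreasing order of weight, keeping each point that is at least $s_i$ away from those already kept. Every point of $P$ is then within $s_i$ of a point of $P_i$ of no smaller weight.

To connect the points of weight at least $\theta$, first connect those of $P_0$. Then, for $i=0,\dots,I-1$ and each cell $Q$ of a square grid of side $s_i$, connect those of $P_{i+1}\cap Q$ and link one of them to $P_i$. Finally, link every point to $P_I$. Since $y_v\le M$ and $ns_I\le1$, integration gives

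$$J(P,y)\le O(M)+\sum_{i<I}\sum_Q\Big(J(P_{i+1}\cap Q,y)+s_i\max_{v\in P_{i+1}\cap Q}y_v\Big),\tag{A.2}$$

where empty cells are omitted.

At level $i$, cut each curve into $R^i$ pieces of equal length, and fix a line through the two ends of each piece. A piece is *flat* if it stays within $\eta s_i$ of its line, and *bent* otherwise. Let $M_Q$ be the weight of the pieces intersecting $Q$, and $B_Q$ the weight of the bent ones among them.

Apply Lemma 6, rescaled, to the lines of the flat pieces and the weights $\max\{0,y_v-B_Q\}$. The remaining range $\theta\le B_Q$ contributes $O(Rs_iB_Q)$, because $P_{i+1}\cap Q$ has $O(R^2)$ points. The term of $Q$ in (A.2) is thus

$$O(s_iM_Q+Rs_iB_Q).$$

Each piece intersects $O(1)$ cells, so $\sum_Qs_iM_Q=O(M)$ at each level.

It remains to count the bent pieces of one curve. Let $\lambda_i\le1$ be the total length of the chords of its level-$i$ pieces; this is nondecreasing in $i$. A bent piece, with chord length $a\le s_i$, contains a division point of level $i+3$ at distance at least $\eta s_i/2$ from its line. Its chords of level $i+3$ therefore have total length at least

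$$\sqrt{a^2+\eta^2s_i^2}\ \ge\ a+\eta^2s_i/3.$$

If the curve has $\nu_i$ bent pieces at level $i$, it follows that

$$\sum_is_i\nu_i\le3\eta^{-2}\sum_i(\lambda_{i+3}-\lambda_i)\le9R^4.$$

Hence $J(P,y)=O(M(I+R^5))$, which is the required bound. □

**Proof of (7).** For each integer $i$, let $U_i$ consist of the customers whose distance from the depot lies in $(2^i,2^{i+1}]$. Cut each walk of (W) into consecutive pieces of length $2^{i-1}$, the last possibly shorter. Keep the pieces containing a point of $U_i$, and let $M_i$ be their total weight.

The last piece of a walk ends at the depot, so it is never kept. Every kept piece therefore has full length, and lies at distances in $(2^{i-1},2^{i+2}]$ from the depot. A point of the plane belongs to at most three such annuli, so $\sum_i2^iM_i=O(z_L)$.

The set $U_i$ lies in a square of side $2^{i+2}$. Lemma 7, rescaled, gives

$$J(U_i,y)=O(2^iM_i\log n/\log\log n).$$

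Linking the tree on $U_i\cap T_\theta$ to the depot costs at most $2^{i+1}$, and is needed only for $\theta\le M_i$. Summing over $i$ proves (7), and completes the proof of Theorem 3. □
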